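\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\def\ci{\perp\!\!\!\perp}
\def\E{\mathbf E}
\def\Imp{\mathrm{Imp}}
\def\qed{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{Conditional Independence beyond Histograms:\\
The Implication Problem for Arbitrary\\ Real Random Variables is $\Pi^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the implication problem for conditional independence: given finitely many statements
$X_A\ci X_B\mid X_C$, on any number of variables, decide whether a further statement follows.
For finite alphabets the problem is undecidable, but every false implication has a counterexample that a
search will find. Since every real random variable is a limit of histograms, one may expect the general
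problem to be governed by the finite one. We prove that it is not.
The problem is $\Pi^0_2$-complete for discrete variables of finite entropy. It is $\Pi^1_1$-complete
for discrete variables, for variables with a joint density, and for arbitrary real random variables.
In the last three cases the valid implications therefore cannot be defined in first-order arithmetic,
and some false implication holds for every distribution whose histograms are computable.
We also construct a smooth, strictly positive density on a cube whose conditional independence structure
is that of no finite-valued variables.

\medskip
keywords: conditional independence, implication problem, histogram, undecidability, analytical hierarchy
\end{abstract}

\section{Introduction}

Suppose that we have learned from examples that $X\ci Y\mid Z$ and $X\ci Z$.
Then there is no need to examine $X\ci Y$, because it follows.
Rules of this kind underlie graphical models and the learning of their structure \cite{dawid,pearl,studeny2}.
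The {\it implication problem} asks which rules
\begin{equation}\label{imp}
\sigma_1,\dots,\sigma_n\ \Longrightarrow\ \tau
\end{equation}
are valid, where $\sigma_1,\dots,\sigma_n,\tau$ are conditional independence statements.
The number of variables is part of the input.

Much is known when each variable takes finitely many values. Studen\'y \cite{studeny1} showed that no finite
list of rules generates all the others. Li \cite{li} and K\"uhne and Yashfe \cite{ky} proved that the problem
is undecidable, as Herrmann \cite{herrmann} had done for its analogue in database theory.
On the other hand, for each alphabet size the existence of a counterexample is decidable by Tarski's theorem.
The valid rules thus form a $\Pi^0_1$ set \cite{akns}, that is, the invalid ones can be enumerated.

Real data, however, contain variables of all kinds. Building on Ryabko \cite{ryabko},
Suzuki \cite{suzuki} proposed to treat discrete variables, continuous variables and those that are neither
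in one way, through sequences of finer and finer histograms, in order to infer the relations among them.
The histograms are finite-valued and determine the distribution. It is then natural to ask whether the relations that can occur,
and the rules (\ref{imp}) that they obey, are those of finite-valued variables, or can at least be
derived from them by some limiting process. The question is not trivial: quantization destroys exact conditional
independence (see, e.g., \cite{pk}), and some consequences of exact conditional independence do not survive
limits \cite{kr}.

We answer it in the negative and measure the size of the gap. There are three results.
\begin{enumerate}
\item Statements with at most one conditioning variable simulate monomial relations among Hilbert space operators.
In particular, some rule is valid for all finite alphabets and fails for a smooth, strictly positive density on a cube.
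\item For discrete variables of finite entropy the implication problem is $\Pi^0_2$-complete.
For smooth, strictly positive densities on cubes it is $\Pi^0_2$-hard.
\item For discrete variables, for variables with a joint density, and for arbitrary real random variables,
the implication problem is $\Pi^1_1$-complete.
\end{enumerate}
The third is the main result. It says that the phrase ``for every distribution'' in the definition of a valid rule
cannot be replaced by any finite number of quantifiers over finite objects, such as alphabet sizes, resolutions,
rational tolerances and proofs.

The closest earlier results are the undecidability theorems \cite{li,ky}.
To our knowledge, the complexity of (\ref{imp}) beyond finite alphabets had not been determined.
Li \cite{li2} also interpreted arithmetic in the first-order theory of independence. That theory has negation and
nested quantifiers over random variables, whereas (\ref{imp}) has neither.
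Whether one statement can be tested from samples is a different question; see \cite{boeken,sutherland}.

The proofs in \cite{li,ky} obtain algebraic structure from functional dependence. We obtain it instead from
conditional expectation operators between weakly dependent variables. Several ingredients are borrowed.
Undecidability for relations among projections appears in \cite{fritz}, counter machines are from \cite{minsky},
and recurrence as a source of $\Pi^1_1$-hardness is familiar from \cite{harel}.
Our densities are interaction expansions in the manner of \cite{lancaster}.
The use of Hilbert--Schmidt kernels to obtain finite-dimensional invariant subspaces goes back to \cite{kvn},
and copies of variables are used to make statements disjoint in \cite{li}.

Section 2 fixes the definitions. Sections 3, 4 and 5 prove the three results as Theorems 1, 2 and 3.
Section 6 discusses their meaning and what is left open. Two auxiliary lemmas are proved in the appendices.
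We write $\mathbb N=\{1,2,\dots\}$, and all Hilbert spaces are real.

\section{Preliminaries}

\subsection{Statements and classes of laws}

A {\it law} is the joint distribution of finitely many real random variables $X_i$.
Variables with values in a countable set are regarded as real. A {\it statement} has the form
$X_A\ci X_B\mid X_C$, where $A,B,C$ are pairwise disjoint sets of indices.
It is {\it simple} if $|A|=|B|=1$ and $|C|\le 1$, and we then write $i\ci j\mid k$ or $i\ci j$.
An implication (\ref{imp}) {\it fails} for a law that satisfies the premises $\sigma_1,\dots,\sigma_n$ but not the conclusion $\tau$.
For a class $\mathcal C$ of laws, $\Imp(\mathcal C)$ is the set of implications that fail for no law in $\mathcal C$.
We use the following classes.
\begin{center}
\begin{tabular}{ll}
$\sf Fin$ & each variable takes finitely many values\\
$\sf Ent$ & each variable is discrete and has finite entropy\\
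$\sf Dis$ & each variable is discrete (takes countably many values)\\
$\sf Pos$ & $C^\infty$ densities on a cube $[0,1]^m$ with values in $[1/2,3/2]$\\
$\sf Con$ & laws with a density with respect to Lebesgue measure\\
$\sf Dom$ & laws with a density with respect to a product of $\sigma$-finite measures\\
$\sf All$ & all laws
\end{tabular}
\end{center}
The class $\sf Dom$ consists of the laws with a joint density in the generalized sense of \cite{suzuki}.
Equivalently, such a law is absolutely continuous with respect to the product of its marginals.

\begin{example}\rm
For finite alphabets, expansion into entropies gives
\begin{align*}
&I(1;3|24)+I(2;4|13)+I(1;4)+I(2;3)\\
&\qquad=I(2;3|14)+I(1;4|23)+I(1;3)+I(2;4),
\end{align*}
where $I$ is (conditional) mutual information. Hence the four statements on the left imply $X_2\ci X_3\mid (X_1,X_4)$.
Now let $U,V$ be independent and uniform on $[0,1)$, and let $(X_1,X_2,X_3,X_4)=(U,U+V,V,U+2V)$ modulo $1$.
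The variables are pairwise independent, and each of $(X_1,X_3)$ and $(X_2,X_4)$ determines all four. So the premises hold.
Given $(X_1,X_4)$, however, $X_3$ has two equally likely values, and $X_2$ reveals which.
Thus $\Imp({\sf All})\neq\Imp({\sf Fin})$. This law is singular, but we shall see that singularity is not needed.
\end{example}

A set of integers is {\it arithmetical} if it is defined by a decidable relation preceded by finitely many quantifiers over integers.
It is $\Pi^0_1$ or $\Pi^0_2$ if the prefix is $\forall$ or $\forall\exists$, respectively.
It is $\Pi^1_1$ if it is defined by ``for every sequence of integers'' followed by a condition that is arithmetical in that sequence.
Hardness and completeness refer to computable many-one reductions.
A {\it tree} is a set of finite sequences in $\mathbb N$ that is closed under taking prefixes.

\begin{lemma}[\cite{rogers}]\label{logic}\rm
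\begin{enumerate}
\item The set of programs that enumerate an infinite set is $\Pi^0_2$-complete.
No $\Pi^0_2$-hard set is decidable with a $\Pi^0_1$ oracle.
\item For each $\Pi^1_1$ set $S$ there are uniformly computable trees $\mathcal T_n$ such that $n\in S$ if and only if
$\mathcal T_n$ has no infinite branch. No $\Pi^1_1$-hard set is arithmetical.
\end{enumerate}
\end{lemma}

\subsection{What does a statement say about operators?}

Let $H_i$ be the space of square integrable functions of $X_i$ with mean zero. Define
$K_{ij}:H_j\to H_i$ by $K_{ij}f=\E[f(X_j)\mid X_i]$. Then $K_{ij}^*=K_{ji}$, and
\begin{equation}\label{op}
i\ci j\iff K_{ij}=0,\qquad\quad i\ci j\mid k\ \Longrightarrow\ K_{ij}=K_{ik}K_{kj}.
\end{equation}
Simple statements thus yield monomial equations among operators. This suggests the following definition.

Take finitely many generators. The {\it letters} are the generators $a$ and their formal adjoints $a^*$, with $a^{**}=a$.
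The empty word is written $1$. A {\it system} $\mathcal S$ consists of finitely many relations
$w=w'$ or $w=0$, where $w,w'$ are words, together with a {\it target} word $w_0$.
A {\it solution} assigns to the letters operators $T_a$ of norm at most one on a Hilbert space, with $T_{a^*}=T_a^*$,
so that the relations hold. Here $T_{a_1\cdots a_n}=T_{a_1}\cdots T_{a_n}$. The solution is {\it nontrivial} if $T_{w_0}\ne0$.
It is {\it sparse} if the space is $\ell^2(\Lambda)$ with $\Lambda$ countable, each $T_a$ is a partial isometry
(that is, $T_a^*T_a$ is a projection), and the number of nonzero entries in the rows and columns of each $T_a$ is bounded.

\begin{example}\label{shift}\rm
Take the relations $c^*c=1$ and $e^*c=0$, with target $e$. In finite dimension the isometry $T_c$ is onto, so every solution is trivial.
On $\ell^2(\mathbb N)$, the shift and the projection onto the first coordinate form a nontrivial sparse solution.
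\end{example}

The next lemma allows infinitely many relations $w=0$. A {\it partial permutation} is a $0$--$1$ matrix
with at most one $1$ in each row and column.

\begin{lemma}\label{machine}\rm
From a system $\mathcal S$, a set $B$ of its letters, and a program enumerating a set $\mathcal L$ of words over $B$,
one can compute a system $\mathcal S'$, whose letters include those of $\mathcal S$, with the following properties.
\begin{enumerate}
\item Every nontrivial solution of $\mathcal S'$ has a closed subspace, invariant under all letters of $\mathcal S$,
on which these letters form a nontrivial solution of $\mathcal S$ with $T_w=0$ for all $w\in\mathcal L$.
\item Let $T$ be a nontrivial sparse solution of $\mathcal S$ on $\ell^2(\Lambda)$ such that $T_w=0$ for $w\in\mathcal L$
and $T_a$ is a partial permutation for $a\in B$. Then $\mathcal S'$ has a nontrivial sparse solution on some
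$\ell^2(\Lambda\times\Lambda')$ in which each letter $a$ of $\mathcal S$ acts as $T_a\otimes 1$.
\end{enumerate}
\end{lemma}
(The proof is in Appendix A.)

\section{Simulating operators by random variables}

Fix a system $\mathcal S$. For a law in $\sf Pos$ the operators $K_{ij}$, $i\neq j$, are compact, while a solution of $\mathcal S$
may contain isometries. We therefore first rewrite $\mathcal S$ so that its operators are seen only through a weight $d$.

Let $W$ be a finite set of words, closed under taking suffixes, that contains $1$, the letters, $w_0$, and the words in the relations.
The {\it unknowns} are $d$, two symbols $g_a,y_a$ for each letter $a$, and a symbol $h_w$ for each nonempty $w\in W$.
Put $h_1:=d$. The equations are
\begin{gather}
d^*=d,\qquad g_a^*g_a=g_a^*d,\qquad y_a^*y_a=g_a^*g_a,\qquad y_a^*d=dy_{a^*},\label{e1}\\
dh_{aw}=y_ah_w\quad(aw\in W),\label{e2}\\
dh_w=dh_{w'}\ \mbox{ or }\ dh_w=0,\quad\mbox{for each relation $w=w'$ or $w=0$, respectively.}\label{e3}\end{gather}

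\begin{lemma}\label{probe}\rm
Let bounded operators on a Hilbert space satisfy (\ref{e1})--(\ref{e3}), and let $H$ be the closure of the range of $d$.
Then $\mathcal S$ has a solution $T$ on $H$ with $y_a=T_ad$ for all letters $a$ and $dh_w=T_wd^2$ for all $w\in W$.
\end{lemma}
Proof: By (\ref{e1}), $\|g_a\xi\|^2=\langle g_a\xi,d\xi\rangle$, so $\|y_a\xi\|=\|g_a\xi\|\le\|d\xi\|$.
Hence $T_ad\xi:=y_a\xi$ defines an operator of norm at most one with domain $H$.
Since $d^*=d$, the range of $d^2$ is dense in $H$. By (\ref{e2}), $T_ad^2=dh_a$, so $T_a$ maps $H$ into $H$.
The last equation in (\ref{e1}) reads $dT_a^*d=dT_{a^*}d$, which gives $T_{a^*}=T_a^*$.
Induction on (\ref{e2}) gives $dh_w=T_wd^2$, and (\ref{e3}) then gives the relations. \qed

We next turn (\ref{e1})--(\ref{e3}) into statements. Take one variable $X_0$ and, for each unknown $x$,
two variables with indices $l_x,r_x$. Under any law, we interpret $x$ as the operator
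\begin{equation}\label{loop}
x:=K_{0l_x}K_{l_xr_x}K_{r_x0}
\end{equation}
on $H_0$. The {\it walk} of $x$ is $0,l_x,r_x,0$, and that of $x^*$ is $0,r_x,l_x,0$.
The walk of a product is obtained by concatenation.

A walk may visit an index several times, so we cannot simply declare it to be a Markov chain.
Instead, to a walk $v_0,\dots,v_L$ with $L\ge3$ we attach new indices $u_1,\dots,u_L$ and the premises
\begin{equation}\label{prem}
\begin{array}{ll}
v_{n-1}\ci v_n\mid u_n&(1\le n\le L),\\
u_n\ci u_{n+1}\mid v_n&(1\le n<L),\\
u_1\ci u_{n+1}\mid u_n&(2\le n<L).
\end{array}
\end{equation}
By (\ref{op}), the last two lines give $K_{u_1u_L}=\prod_{n=1}^{L-1}K_{u_nv_n}K_{v_nu_{n+1}}$. The first line then gives
\begin{align}
K_{u_1u_L}&=K_{u_1v_1}\,K_{v_1v_2}\cdots K_{v_{L-2}v_{L-1}}\,K_{v_{L-1}u_L},\label{inner}\\
K_{v_0v_1}\cdots K_{v_{L-1}v_L}&=K_{v_0u_1}K_{u_1u_L}K_{u_Lv_L}.\label{outer}
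\end{align}
The implication $\mathcal I(\mathcal S)$ is built as follows. New indices are never shared except as stated.
\begin{enumerate}
\item For each equation between two products, attach (\ref{prem}) to the walk of each side.
The two sides share $u_1$ and $u_L$.
\item For each equation $dh_w=0$, attach (\ref{prem}) to the walk of $dh_w$ and add the premise $u_1\ci u_L$.
\item Put $r_d$ before the walk of $dh_{w_0}$ and $l_d$ after it. Attach (\ref{prem}) to this longer walk,
and take $u_1\ci u_L$ as the conclusion.
\end{enumerate}

To construct counterexamples we need a probability measure $\nu$ with orthonormal functions
$\phi_1,\phi_2,\dots$ of mean zero such that $|\phi_s|\le s+1$. We use two choices.

\begin{example}\label{cos}\rm
Let $\nu$ be uniform on $[0,1]$, and $\phi_s(x)=\sqrt2\cos(\pi sx)$.
\end{example}

\begin{example}\label{block}\rm
Partition $\mathbb N$ into finite blocks, and give a block $O$ the probability $q(O)=\sum_{s\in O}\frac1{s(s+1)}$.
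Choose $O$ according to $q$, and then a vector $x$ whose coordinates are independent fair signs on $O$ and zero elsewhere.
Let $\nu$ be the law of $x$, and $\phi_s(x)=x_s/\sqrt{q(O_s)}$, where $O_s$ is the block containing $s$.
The measure $\nu$ is discrete. It has finite entropy if all blocks are singletons.
\end{example}

\begin{theorem}\label{th1}\rm
The implication $\mathcal I(\mathcal S)$ is computable from $\mathcal S$ and consists of simple statements.
\begin{enumerate}
\item If it fails for some law, then $\mathcal S$ has a nontrivial solution on a closed subspace of $H_0$.
\item If $\mathcal S$ has a nontrivial sparse solution, then it fails for a law in $\sf Pos$ and for a law in $\sf Ent$.
\end{enumerate}
In particular, each of $\sf Pos$ and $\sf Ent$ contains a law such that no law in $\sf Fin$ satisfies exactly the same simple statements.
\end{theorem}
Proof: Let a law satisfy the premises. By (\ref{outer}), the operators (\ref{loop}) satisfy (\ref{e1})--(\ref{e3}),
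so Lemma \ref{probe} gives a solution $T$. For the walk of the conclusion, (\ref{inner}) gives
$K_{u_1u_L}=K_{u_10}\,T_{w_0}d^2\,K_{0u_L}$. If the conclusion is false, then $T_{w_0}\ne0$. This proves the first assertion.

For the second, let $T$ be a nontrivial sparse solution on $\ell^2(\Lambda)$.
Taking a direct sum of copies if necessary, we may assume that $\Lambda=\{\lambda_1,\lambda_2,\dots\}$ is infinite.

{\it Step 1: a weight.}
Join two points of $\Lambda$ if some $T_a$ has a nonzero entry at that pair. This graph has bounded degree. Put
$$\rho(\lambda):=\min_k\{k+\mathrm{dist}(\lambda_k,\lambda)\}.$$
Then $\rho$ changes by at most one along an edge, and $|\{\rho\le r\}|\le C^r$ for some constant $C$.
List $\Lambda$ in order of nondecreasing $\rho$, and so identify it with $\mathbb N$. Then $s\le C^{\rho(s)}$.

For $0<\varepsilon<1$, let $D$ be the diagonal matrix with entries $\varepsilon\exp(-\rho(s)^2)$.
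Call a matrix {\it basic} if it has the form $M=D^\alpha T_wD^{1-\alpha}$ for an integer $\alpha$ and a word $w$.
Its entry $M(s,s')$ vanishes unless $|\rho(s)-\rho(s')|$ is at most the length of $w$. In that case
$|M(s,s')|\le\varepsilon\exp(-\rho(s)^2+O(\rho(s)))$. Therefore, for every $n$,
\begin{equation}\label{decay}
\sum_{s,s'}|M(s,s')|\,(ss')^n=O(\varepsilon).
\end{equation}
The same holds for a product of basic matrices. All matrices below have finitely many nonzero entries in each row and column,
so they may be multiplied freely.

{\it Step 2: matrices for pairs of variables.}
Since each $T_a$ is a partial isometry, the matrices
$$d=D^6,\qquad g_a=T_{a^*a}D^6,\qquad y_a=T_aD^6,\qquad h_w=D^{-6}T_wD^{12}$$
satisfy (\ref{e1})--(\ref{e3}). We prescribe matrices $M_{ij}$, always with $M_{ji}=M_{ij}^*$. For each unknown $x$, put
$$M_{0l_x}=M_{0r_x}=D^2,\qquad M_{l_xr_x}=D^{-2}xD^{-2}.$$
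Along each walk, with $n$ in the ranges of (\ref{prem}), put
\begin{align*}
M_{v_{n-1}u_n}&=D,& M_{u_nv_n}&=D^{-1}M_{v_{n-1}v_n},\\
M_{u_nu_{n+1}}&=M_{u_nv_n}M_{v_nu_{n+1}},& M_{u_1u_{n+1}}&=M_{u_1u_n}M_{u_nu_{n+1}}.
\end{align*}
All other pairs receive the zero matrix.

A pair can be assigned twice only when it contains a shared index $u_1$ or $u_L$.
If its other member is $0$, $l_x$ or $r_x$, each assignment is $D$. The only remaining case is the pair $\{u_1,u_L\}$.
The computation leading to (\ref{outer}) shows that $DM_{u_1u_L}D$ is the product represented by the walk,
so the two sides of an equation assign the same value.

Thus $M_{ij}=M_{ik}M_{kj}$ for each premise $i\ci j\mid k$, and $M_{ij}=0$ for each premise $i\ci j$.
For the conclusion, $M_{u_1u_L}=DT_{w_0}D^{13}\ne0$. Finally, $D$, $D^{-3}xD^{-2}$ and $D^{-3}x^*D^{-2}$ are basic,
so every $M_{ij}$ satisfies (\ref{decay}).

{\it Step 3: a joint density.}
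Put $\kappa_{ij}(x_i,x_j):=\sum_{s,s'}M_{ij}(s,s')\phi_s(x_i)\phi_{s'}(x_j)$, and
\begin{equation}\label{dens}
f:=1+\sum_{\{i,j\}}\kappa_{ij}+\sum_{i\ci j\mid k}(\kappa_{ik}\kappa_{kj}-\kappa_{ij}).
\end{equation}
The last sum runs over the distinct conditional premises.
By (\ref{decay}), $\sup|f-1|=O(\varepsilon)$, so $1/2\le f\le 3/2$ for small $\varepsilon$.

Each term in the two sums has $\nu$-integral zero in each of its variables.
For the variable $x_k$ in the last sum, this is the equation $M_{ij}=M_{ik}M_{kj}$.
Hence $f$ is a probability density with respect to the product of copies of $\nu$.
Moreover, the marginal density of a set of variables is obtained by keeping the terms that involve only those variables.

The density of $(X_i,X_j)$ is therefore $1+\kappa_{ij}$. The unconditional premises hold, and the conclusion does not.
Inspection of (\ref{prem}) shows that distinct conditional premises involve distinct sets of three indices.
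So for a premise $i\ci j\mid k$, the density of $(X_i,X_k,X_j)$ is
$$1+\kappa_{ik}+\kappa_{kj}+\kappa_{ij}+(\kappa_{ik}\kappa_{kj}-\kappa_{ij})=(1+\kappa_{ik})(1+\kappa_{kj}),$$
and the premise holds. With Example \ref{cos}, $f$ is $C^\infty$ by (\ref{decay}).
With Example \ref{block} and singleton blocks, the law is in $\sf Ent$.

For the last claim, take the system of Example \ref{shift}. By the first assertion, its implication holds whenever $X_0$ is finite-valued.
By the second, it fails in $\sf Pos$ and in $\sf Ent$. \qed

\section{When the entropies are finite}

Theorem \ref{th1} separates $\sf Ent$ and $\sf Pos$ from $\sf Fin$. One might still hope to decide their rules by some
translation into questions about finite alphabets. The next theorem excludes this.

\begin{theorem}\label{th2}\rm
If $\mathcal C$ contains $\sf Ent$ or $\sf Pos$, then $\Imp(\mathcal C)$ is $\Pi^0_2$-hard, even for simple statements.
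Hence it is not decidable with an oracle for $\Imp({\sf Fin})$. Moreover, $\Imp({\sf Ent})$ is $\Pi^0_2$-complete.
\end{theorem}
Proof: Given a program enumerating a set $S$, take the relations $t^*t=1$ and $tb=b$, the target $b^*e$, and the enumerable set
$$\mathcal L=\{e^*t^ne:\ 1\le n\le|S|\}.$$
Let $\mathcal S'$ be given by Lemma \ref{machine}, with $B=\{e,e^*,t\}$.

Suppose that $S$ is infinite, and take any solution in which the words of $\mathcal L$ vanish.
For any $\xi,\eta$, the vectors $T_t^nT_e\xi$, $n\ge0$, are pairwise orthogonal and have equal norms.
They all have the same inner product with $T_b\eta=T_t^nT_b\eta$. By Bessel's inequality this inner product is zero, so the solution is trivial.
By Lemma \ref{machine} and Theorem \ref{th1}, $\mathcal I(\mathcal S')$ holds for all laws.

Suppose that $|S|=N-1$ is finite. On $\mathbb R^N$, let $T_t$ be the cyclic shift, $T_e$ the projection onto one coordinate,
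and $T_b$ the projection onto the constant vectors. This sparse solution is nontrivial, and the words of $\mathcal L$ vanish.
So $\mathcal I(\mathcal S')$ fails in $\sf Ent$ and in $\sf Pos$. Hardness follows from Lemma \ref{logic}.

For the upper bound, let $\mathcal K_N$ be the set of laws on $\mathbb N^m$ with $\sum_i\E\lfloor\log_2X_i\rfloor\le N$.
It is tight and closed, hence compact in $\ell^1$. Its members have finite entropy, since the entropy of $X_i$ is at most
$\E\log_2(X_i(X_i+1))$. Conversely, given a law in $\sf Ent$, number the values of each variable in order of nonincreasing probability.
The value $n$ then has probability at most $1/n$, so $\E\log_2X_i$ is at most the entropy, and the law lies in some $\mathcal K_N$.

A law $\mu$ satisfies $\sigma=(X_A\ci X_B\mid X_C)$ if and only if
$$\delta_\sigma(\mu):=\sum_{a,b,c}|\mu(a,b,c)\mu(c)-\mu(a,c)\mu(b,c)|$$
vanishes, where $a,b,c$ run over the values of $X_A,X_B,X_C$. The function $\delta_\sigma$ is $4$-Lipschitz in $\ell^1$.
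Let $\mathcal K_{N,n}$ be the finite set of laws in $\mathcal K_N$ supported on $\{1,\dots,2^n\}^m$ whose masses are multiples of $4^{-mn}$.
Every law in $\mathcal K_N$ is within $2(N+1)/n$ of $\mathcal K_{N,n}$: truncate it, round the masses down, and put the remainder at $(1,\dots,1)$.
By compactness, (\ref{imp}) fails in $\sf Ent$ if and only if there is $N$ such that, for every $n$, some $\mu\in\mathcal K_{N,n}$ satisfies
$$\max_j\delta_{\sigma_j}(\mu)\le\frac{8(N+1)}n,\qquad \delta_\tau(\mu)\ge\frac1N-\frac{8(N+1)}n.$$
For given $N,n$ this is decidable. Hence $\Imp({\sf Ent})$ is $\Pi^0_2$. \qed

\section{When the random variables are arbitrary}

The upper bound in Theorem \ref{th2} rests on compactness. Once the entropies are unrestricted, statements can force
infinitely many subspaces to be finite-dimensional without bounding their dimensions.
These dimensions can then follow a branch of a tree.

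For the moment we allow {\it generalized statements}, in which $A,B,C$ may overlap.
For example, $Y\ci Y\mid X$ says that $Y$ is almost surely a function of $X$. The overlaps can be removed afterwards.

\begin{lemma}\label{copy}\rm
From an implication $\mathcal J$ among generalized statements, one can compute an implication $\mathcal J^\circ$ among ordinary statements such that
\begin{enumerate}
\item if $\mathcal J$ holds for all laws, so does $\mathcal J^\circ$; and
\item if $\mathcal J$ fails for a discrete law, then $\mathcal J^\circ$ fails for a discrete law, and also for a law with a bounded $C^\infty$ density on a Euclidean space.
\end{enumerate}
\end{lemma}
(The proof is in Appendix B.)

A {\it marked system} is a system with four distinguished generators $p_1,\dots,p_4$ whose relations include $p_i^*=p_i=p_ip_i$.
A solution is {\it locally finite} if the finite-dimensional subspaces invariant under all four $T_{p_i}$ have dense union.
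This union is a linear subspace. Local finiteness passes to any closed subspace invariant under the $T_{p_i}$,
because the projection onto that subspace commutes with them.
A sparse solution is {\it periodic} if $T_{p_i}=(1+R_i)/2$, where the $R_i$ are signed permutation matrices,
and $\Lambda$ splits into finite blocks each preserved by all four $R_i$. Note that $R_i^2=1$.

For a marked system $\mathcal S$, we enlarge $\mathcal I(\mathcal S)$ to an implication $\mathcal J(\mathcal S)$ with the same conclusion.
Add variables $X'$, $G$ and $Y_i,Y_i'$ $(1\le i\le4)$, with the premises
\begin{gather}
Y_i\ci Y_i\mid X_0,\qquad Y_i'\ci Y_i'\mid X',\qquad X_0\ci X',\label{f1}\\
G\ci X_0\mid (Y_i,Y_i'),\qquad G\ci X'\mid (Y_i,Y_i'),\label{f2}\\
X_0\ci X_{l_d}\mid (G,X').\label{f3}
\end{gather}
Under (\ref{f1}), $P_i:=\E[\,\cdot\mid Y_i]$ and $P_i':=\E[\,\cdot\mid Y_i']$ are projections on $L^2(X_0)$ and $L^2(X')$, respectively.
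We also impose the four equations
\begin{equation}\label{f4}
dP_id=dy_{p_i}.
\end{equation}
To do so, take the premises that Section 3 would attach to the equation $dd=dy_{p_i}$.
The walk of $dd$ has $v_3=0$. Replace its premise $u_3\ci u_4\mid 0$ by
\begin{equation}\label{f5}
X_{u_3}\ci X_{u_4}\mid Y_i.
\end{equation}
Then $K_{u_3u_4}=K_{u_30}P_iK_{0u_4}$, and the computation leading to (\ref{outer}) gives (\ref{f4}).

\begin{lemma}\label{gadget}\rm
Let $\mathcal S$ be a marked system.
\begin{enumerate}
\item If $\mathcal J(\mathcal S)$ fails for some law, then $\mathcal S$ has a nontrivial locally finite solution.
\item If $\mathcal S$ has a nontrivial periodic sparse solution, then $\mathcal J(\mathcal S)$ fails for a discrete law.
\end{enumerate}
\end{lemma}
Proof: For the first assertion, the proof of Theorem \ref{th1} gives a nontrivial solution $T$ on the closure $H$ of the range of $d$.
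Let $Q$ be the projection of $L^2(X_0)$ onto $H$. By (\ref{f4}), $QP_iQ$ agrees with $T_{p_i}$ on $H$, so it is idempotent.
Thus $QP_i(1-Q)P_iQ=0$, that is, $(1-Q)P_iQ=0$. Hence $P_i$ commutes with $Q$ and restricts to $T_{p_i}$.

For a bounded measurable $\psi$, define $A_\psi:L^2(X')\to L^2(X_0)$ by
$$A_\psi\eta=\E[\psi(G)\eta(X')\mid X_0].$$
Since $X_0\ci X'$, this is the integral operator with the bounded kernel $\E[\psi(G)\mid X_0,X']$.
It is Hilbert--Schmidt, hence compact. For $\xi\in L^2(X_0)$, (\ref{f1}) gives $\E[\xi\mid Y_i,Y_i']=P_i\xi$.
The first statement in (\ref{f2}) therefore gives
$$\E[\psi(G)\,\xi\,P_i'\eta]=\E[\psi(G)\,P_i\xi\,P_i'\eta],$$
that is, $A_\psi P_i'=P_iA_\psi P_i'$. Likewise the second gives $P_iA_\psi=P_iA_\psi P_i'$.
So $P_iA_\psi=A_\psi P_i'$, and $A_\psi A_\psi^*$ commutes with every $P_i$.

Let $V$ be the closed span of the finite-dimensional subspaces of $L^2(X_0)$ invariant under all $P_i$.
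The eigenspaces of $A_\psi A_\psi^*$ with nonzero eigenvalue are such subspaces, so $V$ contains the range of $A_\psi$.
The products $\psi(G)\eta(X')$ span a dense subspace of $L^2(G,X')$. Hence $V$ contains $\E[\zeta\mid X_0]$ for every $\zeta\in L^2(G,X')$.
By (\ref{f3}), it contains the range of $K_{0l_d}$, and therefore $H$.
Applying $Q$ to the finite-dimensional invariant subspaces shows that $T$ is locally finite.

For the second assertion, follow the proof of Theorem \ref{th1}. After $\Lambda$ has been identified with $\mathbb N$,
use Example \ref{block} with the blocks of the periodic solution.
Each $R_i$ acts on the vectors $x$ of that example and preserves $\nu$. Let $Y_i$ be the set $\{X_0,R_iX_0\}$.
Then $P_i\phi_s=(\phi_s+\phi_s\circ R_i)/2$, so $P_i$ acts on the functions $\phi_s$ by the matrix $T_{p_i}$.

For the premise (\ref{f5}), put $M_{u_3u_4}=DT_{p_i}D$. The assignment of matrices remains consistent, because $dT_{p_i}d=dy_{p_i}$.
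In (\ref{dens}), use for this premise the term $\bar\kappa_{u_30}\bar\kappa_{0u_4}-\kappa_{u_3u_4}$,
where the bar means that $P_i$ is applied in the variable $x_0$. This term again has integral zero in each of its variables.
The density of $(X_{u_3},Y_i,X_{u_4})$ with respect to the product of its marginals is then
$(1+\bar\kappa_{u_30})(1+\bar\kappa_{0u_4})$. So the resulting density $f$ satisfies all premises attached to walks, and violates the conclusion.

It remains to add $X'$, $Y_i'$ and $G$. For a block $O$, let $\Gamma_O$ be the finite group generated by the restrictions of the $R_i$ to $O$.
Let $\nu'$ be the law of $x'=(O',\gamma)$, where $O'$ has law $q$ and $\gamma$ is uniform on $\Gamma_{O'}$.
The map $R_ix':=(O',R_i\gamma)$ preserves $\nu'$. Writing $O$ for the block of $x_0$, put
$$Y_i'=\{x',R_ix'\},\qquad
(G,\chi)=\begin{cases}(\gamma^{-1}x_0,\ 1/q(O))&\mbox{if }O'=O,\\ (0,\ 0)&\mbox{otherwise.}\end{cases}$$
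With respect to the product of $\nu'$ and the copies of $\nu$, take the density
$$\tilde f:=f+(\chi-1)\kappa_{0l_d}.$$
Since $\phi_s(x_0)=0$ unless $O=O_s$, we have $|\chi\kappa_{0l_d}|\le\sum_sD(s,s)^2(s+1)^4=O(\varepsilon)$.
So $\tilde f>0$ for small $\varepsilon$. Integrating out $x'$ gives $f$, so the statements already checked are unaffected.

The density of $(X_0,X')$ is $1$, which gives (\ref{f1}).
Given $(Y_i,Y_i')$, the pair $(X_0,X')$ is distributed as $(R_i^ax_0,R_i^bx')$ for fixed $x_0,x'$ and independent fair bits $a,b$.
The value of $G$ depends only on $a+b$ modulo $2$, which is independent of $a$, and also of $b$. This gives (\ref{f2}).
Finally, the conditional density of $X_{l_d}$ given $(X_0,X')$ is $1+\chi\kappa_{0l_d}$.
It depends on $(X_0,X')$ only through $(G,X')$: if $G=0$ it equals $1$, and otherwise $X_0=\gamma G$.
This gives (\ref{f3}). All the variables are discrete. \qed

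We can now prove the main result.

\begin{theorem}\label{th3}\rm
From a program deciding a tree $\mathcal T$, one can compute an implication with the following properties.
\begin{enumerate}
\item If $\mathcal T$ has no infinite branch, the implication holds for all laws.
\item If $\mathcal T$ has an infinite branch, it fails for a discrete law, and also for a law with a bounded $C^\infty$ density on a Euclidean space.
\end{enumerate}
Hence $\Imp(\mathcal C)$ is $\Pi^1_1$-hard whenever $\mathcal C$ contains all discrete laws or all laws with such a density.
Each of $\Imp({\sf Dis})$, $\Imp({\sf Con})$, $\Imp({\sf Dom})$ and $\Imp({\sf All})$ is $\Pi^1_1$-complete.
\end{theorem}
Proof: Let $\mathcal S$ be the marked system with generators $p_1,\dots,p_4,t,c,e$ and the further relations
$$t^*t=c^*c=1,\qquad \beta t=t\beta,\qquad\beta c=c\beta,\qquad\beta e=e\beta,\qquad t\beta=p_1p_2p_3p_4p_1,$$
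where $\beta$ abbreviates $p_1p_2p_1p_2p_1$. The target is $e\beta$.
Call $(n_1,\dots,n_k)\in\mathbb N^k$ {\it dead} if no $(n_1',\dots,n_k')\in\mathcal T$ satisfies $n_j'\le n_j$ for all $j$. This is decidable. Put
$$\mathcal L=\{\,e^*(c^*)^k(ct^{n_k})\cdots(ct^{n_1})e\ :\ k\ge1,\ (n_1,\dots,n_k)\mbox{ is dead}\,\}.$$
Let $\mathcal S'$ be given by Lemma \ref{machine} with $B=\{e,e^*,c,c^*,t\}$. It contains the relations of $\mathcal S$ (see Appendix A), so it is again marked.
The required implication is $\mathcal J(\mathcal S')^\circ$.

{\it A counterexample gives a branch.}
Suppose that the implication fails for some law. By Lemmas \ref{copy}, \ref{gadget} and \ref{machine},
$\mathcal S$ has a nontrivial locally finite solution in which the words of $\mathcal L$ vanish. We write $w$ for $T_w$.

Let $F$ be a finite-dimensional subspace invariant under the $p_i$. It is invariant under $\beta$ and $t\beta$.
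As $\beta$ is self-adjoint, $\beta F=\beta^2F$, and so
$$t(\beta F)=\beta(t\beta)F\subseteq\beta F.$$
Thus $t$ acts on $\beta F$ as an orthogonal matrix, and some positive powers of this matrix are arbitrarily close to the identity.
The union of the spaces $\beta F$ is dense in the range of $\beta$, and $t$ is an isometry. Hence
\begin{equation}\label{rec}
\inf_{n\ge1}\|t^n\eta-\eta\|=0\quad\mbox{for every $\eta$ in the range of $\beta$.}
\end{equation}

Choose $\zeta$ such that $\xi:=e\beta\zeta$ has norm one. Every $c^k\xi$ lies in the range of $\beta$.
By (\ref{rec}) there are $n_1,n_2,\ldots\in\mathbb N$ with $\|t^{n_k}c^{k-1}\xi-c^{k-1}\xi\|<2^{-k}$.
Since $c$ and $t$ are isometries, the vector $\xi_k:=(ct^{n_k})\cdots(ct^{n_1})\xi$ satisfies
$$\|\xi_k-c^k\xi\|<2^{-1}+\cdots+2^{-k}<1.$$
Therefore
$$\langle\beta\zeta,\ e^*(c^*)^k(ct^{n_k})\cdots(ct^{n_1})e\,\beta\zeta\rangle=\langle c^k\xi,\xi_k\rangle>0,$$
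and no $(n_1,\dots,n_k)$ is dead. The members of $\mathcal T$ bounded coordinatewise by $(n_1,n_2,\dots)$ thus form an infinite, finitely branching tree.
By K\"onig's lemma, $\mathcal T$ has an infinite branch.

{\it A branch gives a counterexample.}
Let $(N_1,N_2,\dots)$ be a branch. Let $\Lambda_0$ be the set of nonempty finite sequences $(a_1,\dots,a_k)$ with $a_j\in\mathbb Z/N_j\mathbb Z$.
On the basis of $\ell^2(\Lambda_0)$, let $t$ add $1$ to the last entry, let $c$ append a $0$, and let $e$ be the projection onto the sequence $(0)$.
Then $(ct^{n_k})\cdots(ct^{n_1})$ sends $(0)$ to $(n_1,\dots,n_k,0)$.
This equals $c^k(0)$ only if $N_j$ divides $n_j$ for every $j$. In that case $N_j\le n_j$, so $(n_1,\dots,n_k)$ is not dead.
Hence the words of $\mathcal L$ vanish.

Let $t,c,e$ act diagonally on $\ell^2(\Lambda_0)\oplus\ell^2(\Lambda_0)$, and put $p_i=(1+R_i)/2$ with
$$R_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
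R_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad R_3=-R_1,\quad
R_4=\begin{pmatrix}0&t^*\\t&0\end{pmatrix}.$$
Then $\beta=p_1/4$ and $p_1p_2p_3p_4p_1=tp_1/4$. All the relations hold, and $e\beta\ne0$.
This sparse solution is periodic, because $t$ permutes $\Lambda_0$ with finite cycles.
The solution of $\mathcal S'$ given by Lemma \ref{machine} is then periodic as well. Lemmas \ref{gadget} and \ref{copy} give the two counterexamples.
Hardness now follows from Lemma \ref{logic}.

{\it The upper bound.}
Code a law $\mu$ by its {\it histograms}: for each $k$, the masses of the cells of level $k$, which are the products of intervals $[j2^{-k},(j+1)2^{-k})$.
Each mass is given by rational approximations. A family of nonnegative numbers is such a code if and only if
it is consistent under refinement, has total mass one, and gives the interval $[x-2^{-k},x)$ a marginal mass tending to zero,
for each coordinate and each dyadic $x$. This condition is arithmetical.

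By martingale convergence, $X_A\ci X_B\mid X_C$ holds if and only if, for all cells $a$ of $X_A$ and $b$ of $X_B$,
$$\lim_{k\to\infty}\sum_c\left|\mu(a,b,c)-\frac{\mu(a,c)\mu(b,c)}{\mu(c)}\right|=0,$$
where $c$ runs over the cells of $X_C$ of level $k$ and positive mass. This is arithmetical too.
A law is discrete if and only if the sum of its $n$ largest masses at level $k$ tends to one as $k\to\infty$ and then $n\to\infty$.
Absolute continuity with respect to Lebesgue measure, or to the product of the marginals, is the usual $\varepsilon$--$\delta$ condition on finite unions of cells.
For each of the four classes, validity of (\ref{imp}) thus says that every code satisfies an arithmetical condition. Hence it is $\Pi^1_1$. \qed

\begin{corollary}\label{cor}\rm
\begin{enumerate}
\item For each of $\sf Dis$, $\sf Con$, $\sf Dom$ and $\sf All$, no proof system with finite, mechanically checkable proofs derives exactly the valid implications.
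This remains so if the checking may consult $\Imp({\sf Fin})$, $\Imp({\sf Ent})$, or any other arithmetical set.
\item Some implication fails for a discrete law and for a law with a smooth density, but holds for every law whose histograms
can be computed to any precision by a program.
\end{enumerate}
\end{corollary}
Proof: The derivable implications would form an arithmetical set, which proves the first assertion.
For the second, take the trees $\mathcal T_n$ of Lemma \ref{logic} for a $\Pi^1_1$-complete set.
By the last part of the preceding proof, the set of $n$ whose implication fails for a law with computable histograms is arithmetical.
It is contained in the set of $n$ for which $\mathcal T_n$ has an infinite branch, and that set is not arithmetical. So the inclusion is strict. \qed

\section{Concluding Remarks}

We have determined how the logic of conditional independence changes when the alphabets cease to be finite:
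\begin{enumerate}
\item new structures appear already for smooth densities between $1/2$ and $3/2$ on a cube;
\item with finite entropy, the complexity rises from $\Pi^0_1$ to $\Pi^0_2$-complete; and
\item for discrete, continuous or arbitrary real random variables, it is $\Pi^1_1$-complete.
\end{enumerate}

For structure learning with mixed data, this marks a limit of the histogram approach of \cite{suzuki}.
Whether a given law satisfies a given statement is a limit property of its histograms. Which combinations of statements can occur is another matter.
A rule proved for finite alphabets needs a separate proof before it is applied to continuous data, even when the histograms converge uniformly to the density.
The results do not affect d-separation in a single Bayesian network, which is a decidable graphical criterion.

Theorem \ref{th3} does not cover strictly positive densities, since the smooth counterexamples supplied by Lemma \ref{copy} vanish on large sets.
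For $\sf Pos$ we have proved only $\Pi^0_2$-hardness, and its exact complexity remains open.
We also do not know whether $\Imp({\sf Dis})=\Imp({\sf Con})$.

\section*{Appendix A: Proof of Lemma \ref{machine}}

A {\it counter machine} has finitely many states, including an initial state $q_0$ and a final state $q_f$, and $r\ge1$ counters with values in $\{0,1,\dots\}$.
It has finitely many transitions $q\to q'$, among which it chooses nondeterministically. Each transition does one of the following:
it writes a letter of $B$ to the left of the current word; it increments a counter; it decrements a counter, which must be positive;
or it checks that a counter is zero. A configuration $(q,n,w)$ consists of a state, a vector of counter values, and a word.
It is {\it reachable} if some run leads to it from $(q_0,0,1)$.

Counter machines simulate arbitrary programs, effectively \cite{minsky}. We can therefore construct a machine for which $w\in\mathcal L$
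if and only if some $(q_f,n,w)$ is reachable. It writes an arbitrary word, keeps its code in a counter, and then searches for that code in the enumeration of $\mathcal L$.

The system $\mathcal S'$ has the generators and relations of $\mathcal S$. In addition it has generators $s_j,z_j$ for each counter and $b_q$ for each state.
Put $z=z_1\cdots z_r$. To a transition we associate a letter $a$: the letter written, or $s_j$, $s_j^*$, $z_j$ for an increment, a decrement, or a check of counter $j$, respectively.
The new relations are as follows.
\begin{enumerate}
\item $s_j^*s_j=1$ and $z_j^*=z_j=z_jz_j$.
\item Each of $s_j,s_j^*,z_j$ commutes with all letters of $\mathcal S$, and with $s_k,s_k^*,z_k$ for $k\ne j$.
\item $b_{q_0}z=z$, $b_{q_f}=0$, and $b_{q'}ab_q=ab_q$ for each transition $q\to q'$ with letter $a$.
\end{enumerate}
The target is $w_0z$.

Take a nontrivial solution of $\mathcal S'$, and write $w$ for $T_w$. The projection $z$ commutes with the letters of $\mathcal S$,
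so they restrict to a nontrivial solution of $\mathcal S$ on its range. Let $\xi$ be in this range.
To a configuration $(q,n,w)$ associate the vector $s_1^{n_1}\cdots s_r^{n_r}w\xi$.
By the first two groups of relations, the letter of a permitted transition maps the vector of a configuration to that of its successor.
By the third group and induction, $b_q$ fixes the vector of every reachable configuration in state $q$.
For $w\in\mathcal L$ we obtain $s_1^{n_1}\cdots s_r^{n_r}w\xi=0$ for some $n$. The $s_j$ are isometries, so $w\xi=0$. This proves the first assertion.

For the second, let $\Lambda'=\{0,1,\dots\}^r$, and let the letters of $\mathcal S$ act as $T_a\otimes1$.
Let $s_j$ increase the $j$th coordinate of $\Lambda'$, and let $z_j$ project onto the basis vectors where this coordinate is zero.
Let $b_q$ project onto the closed span of the vectors $T_we_\lambda\otimes e_n$, where $\lambda\in\Lambda$, the configuration $(q,n,w)$ is reachable, and $e_\lambda,e_n$ denote basis vectors.
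Each of these vectors is a basis vector or zero, so $b_q$ is a diagonal projection.
The letter of a transition $q\to q'$ maps each of them either to zero or to a vector of the same kind for $q'$. Hence $b_{q'}ab_q=ab_q$.
Also $b_{q_0}z=z$, and $b_{q_f}=0$ because the words of $\mathcal L$ vanish. The other relations are clear.
This solution is sparse, and $w_0z\ne0$. \qed

\section*{Appendix B: Proof of Lemma \ref{copy}}

Write $Z_i$ for the variables of $\mathcal J$. The variables of $\mathcal J^\circ$ are $X_i^1,X_i^2,X_i^3$.
In the premises and the conclusion, replace $Z_A\ci Z_B\mid Z_C$ by $X_A^1\ci X_B^2\mid X_C^3$.
For each $i$ and $a\ne b$, add the premise
\begin{equation}\label{cp}
X_i^a\ci(\mbox{all variables other than }X_i^a,X_i^b)\mid X_i^b.
\end{equation}

Say that $X$ is a {\it noisy copy} of $Z$ if each $X_i^a$ determines $Z_i$, and if, given $Z$, all the $X_i^a$ are independent,
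with the law of $X_i^a$ depending only on $Z_i$. In this case (\ref{cp}) holds.
Moreover, the conditional law of $(X_A^1,X_B^2)$ given $X_C^3$ equals that given $Z_C$.
The variables $X_A^1$ and $X_B^2$ determine $Z_A$ and $Z_B$, and are generated from them by independent noises. Hence
\begin{equation}\label{eqv}
X_A^1\ci X_B^2\mid X_C^3\iff Z_A\ci Z_B\mid Z_C.
\end{equation}

If $\mathcal J$ fails for discrete $Z$, we may assume that each $Z_i$ takes values in $\mathbb N$.
Then $X_i^a=Z_i$ is a discrete noisy copy. Another noisy copy is $X_i^a=Z_i+U_i^a$, where the $U_i^a$ are independent of $Z$ and of one another,
with a common $C^\infty$ density supported in $[0,1/2]$. Its joint density is bounded and $C^\infty$. By (\ref{eqv}), the second assertion follows.

For the first assertion, it suffices to show that every $X$ satisfying (\ref{cp}) is a noisy copy of some $Z$. We complete all $\sigma$-fields.
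Fix $i$. For $\{a,b,c\}=\{1,2,3\}$, put $\mathcal G^a=\sigma(X_i^b)\cap\sigma(X_i^c)$, and let $\mathcal F^a$ be generated by all variables except $X_i^a$.
For bounded $\varphi$, (\ref{cp}) gives
$$\E[\varphi(X_i^a)\mid\mathcal F^a]=\E[\varphi(X_i^a)\mid X_i^b]=\E[\varphi(X_i^a)\mid X_i^c],$$
so this conditional expectation is $\mathcal G^a$-measurable.
An event in $\mathcal G^b$ belongs both to $\sigma(X_i^a)$ and to $\mathcal F^a$. Taking its indicator for $\varphi(X_i^a)$ shows that $\mathcal G^b\subseteq\mathcal G^a$.
By symmetry, the three $\sigma$-fields coincide. Since $L^2(X_i^1)$ is separable, they are generated, up to null sets, by a real random variable $Z_i$.

Now each $X_i^a$ determines $Z_i$, and its conditional law given all the other variables depends only on $Z_i$.
Those other variables determine the whole of $Z$. For bounded $\varphi_{ia}$, replacing one factor at a time therefore gives
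$$\E\Big[\prod_{i,a}\varphi_{ia}(X_i^a)\Bigm| Z\Big]=\prod_{i,a}\E[\varphi_{ia}(X_i^a)\mid Z_i].$$
So $X$ is a noisy copy of $Z$. \qed

\begin{thebibliography}{99}
\bibitem{akns} M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo and D. Suciu, ``Decision problems in information theory,'' {\it Proc. ICALP}, 2020.
\bibitem{boeken} P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij, ``Topological criteria for hypothesis testing with finite-precision measurements,'' arXiv:2601.13946, 2026.
\bibitem{dawid} A. P. Dawid, ``Conditional independence in statistical theory,'' {\it J. Roy. Statist. Soc. B}, vol.~41, 1979.
\bibitem{fritz} T. Fritz, ``Quantum logic is undecidable,'' {\it Arch. Math. Logic}, vol.~60, 2021.
\bibitem{harel} D. Harel, ``Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness,'' {\it J. ACM}, vol.~33, 1986.
\bibitem{herrmann} C. Herrmann, ``On the undecidability of implications between embedded multivalued database dependencies,'' {\it Inform. and Comput.}, vol.~122, 1995.
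\bibitem{kr} T. Kaced and A. Romashchenko, ``On the non-robustness of essentially conditional information inequalities,'' arXiv:1207.5458, 2012.
\bibitem{kvn} B. O. Koopman and J. von Neumann, ``Dynamical systems of continuous spectra,'' {\it Proc. Natl. Acad. Sci. USA}, vol.~18, 1932.
\bibitem{ky} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\bibitem{lancaster} H. O. Lancaster, {\it The Chi-squared Distribution}, Wiley, 1969.
\bibitem{li} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' {\it IEEE Trans. Inform. Theory}, vol.~69, 2023.
\bibitem{li2} C. T. Li, ``First-order theory of probabilistic independence and single-letter characterizations of network capacity region,'' {\it IEEE Trans. Inform. Theory}, vol.~69, 2023.
\bibitem{minsky} M. L. Minsky, {\it Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
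\bibitem{pearl} J. Pearl, {\it Probabilistic Reasoning in Intelligent Systems}, Morgan Kaufmann, 1988.
\bibitem{pk} G. Pichler and G. Koliander, ``Information bottleneck on general alphabets,'' arXiv:1801.01050, 2018.
\bibitem{rogers} H. Rogers, Jr., {\it Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.
\bibitem{ryabko} B. Ryabko, ``Compression-based methods for nonparametric prediction and estimation of some characteristics of time series,'' {\it IEEE Trans. Inform. Theory}, vol.~55, 2009.
\bibitem{studeny1} M. Studen\'y, ``Conditional independence relations have no finite complete characterization,'' {\it Trans. 11th Prague Conf. on Information Theory, Statistical Decision Functions and Random Processes}, vol.~B, 1992.
\bibitem{studeny2} M. Studen\'y, {\it Probabilistic Conditional Independence Structures}, Springer, 2005.
\bibitem{sutherland} D. J. Sutherland, ``Conditional independence is not (quite) pointwise testable,'' arXiv:2609.24221, 2026.
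\bibitem{suzuki} J. Suzuki, ``Universal Bayesian measures and universal histogram sequences,'' arXiv preprint, May 2014.
\end{thebibliography}

\end{document}
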